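# Optimal Relaxation of the One-Dimensional Ising Model under a Local Skew Detailed Balance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an irreversible Glauber dynamics for the one-dimensional Ising model in which every domain wall carries its own direction of motion. The transition rates are local and satisfy a skew detailed balance condition. We prove that the relaxation time, taken over all observables, is of order $e^{2\beta J}+e^{4\beta J}/N$, uniformly in the temperature and in the number $N$ of spins. The dynamical critical exponent is therefore $z=1$. No single-spin-flip dynamics with bounded rates is faster by more than a constant factor. With a suitable reversal rate, $z=1$ also holds for the magnetization density started from the ordered state.

**Keywords:** Markov chain Monte Carlo, Ising model, Glauber dynamics, skew detailed balance condition, dynamical critical exponent

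## 1. Introduction

Most Markov chain Monte Carlo methods obey the detailed balance condition (DBC). With local updates, such chains tend to explore the state space diffusively. Adding a variable that remembers the direction of motion can make the exploration ballistic [1, 2]. Turitsyn, Chertkov and Vucelja formulated this idea as a skew detailed balance condition (SDBC) [3]. For the mean-field Ising model, the resulting acceleration was observed numerically [3, 4] and later explained by a scaling limit [5].

To measure efficiency, consider a continuous-time chain with generator $L$ and stationary distribution $\mu$. An observable $f$ of mean zero has the autocorrelation function $C_{\rm eq}(t;f)=\langle f,e^{tL}f\rangle/\|f\|^2$, with the inner product of $L^2(\mu)$. Its integral over $t\ge0$ is the integrated autocorrelation time $\tau_{{\rm int},f}$. One observable may be fast while others stay slow, so we use the relaxation time [6]

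$$
\tau_{\rm rel}=\inf\{t:\ \|e^{tL}f\|\le e^{-1}\|f\|\ \text{for all } f \text{ of mean zero}\}. \tag{1.1}
$$

It satisfies $|\tau_{{\rm int},f}|\le2\tau_{\rm rel}$ for every $f$. The dynamical critical exponent is defined by $\tau_{\rm rel}\sim\xi^z$ in large systems, where $\xi$ is the correlation length.

For the Ising chain, Glauber's dynamics has $z=2$ [7], and locality together with DBC forces $z\ge2$ quite generally [8]. A common drift of all domain walls breaks DBC but leaves the decay of the magnetization unchanged [9]. Sakai and Hukushima [10] applied SDBC with one additional spin for the whole chain. For their SH$_2$ transition probability they found that $\tau_{\rm int}$ of the magnetization density is of order $\xi$. This result concerns one observable, and it relies on an assumed factorization of a correlation function. In addition, the flip rate of their additional spin depends on the entire configuration.

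More recently, square-root accelerations have been proved for lifted random walks [11] and for some persistent Metropolis chains [12]. They are also indicated by scaling limits of discrete Hamiltonian dynamics [13]. We know of no earlier proof that a local dynamics with bounded rates samples the Ising chain with $z<2$ in the sense of Eq. (1.1).

Here we attach an additional spin to each domain wall and prove that

$$
\tau_{\rm rel}\asymp T:=e^{2\beta J}+\frac{e^{4\beta J}}{N}, \tag{1.2}
$$

where $\asymp$ means equality up to factors independent of $N$ and $\beta J$ (Theorems 1 and 3). Since $\xi\simeq e^{2\beta J}/2$ at low temperature, this gives $z=1$ for all observables, without approximation. The lower bound in Eq. (1.2) holds for every single-spin-flip dynamics with bounded rates. We also obtain $z=1$ for relaxation from the ordered state (Theorem 2). A new transition rule is needed, because all the chains of Ref. [10] keep a mode with $z=2$.

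Ballistic kinks that are created and annihilated in pairs are familiar from crystal growth [14, 15] and from polygonal Markov fields [16]. Our proof uses the modified norm of Dolbeault, Mouhot and Schmeiser [17], with a corrector of the kind used by Fan, Li and Lu [18]. As for Langevin dynamics [19], the square-root rate comes from a bound on second derivatives. The new difficulty is the collision of walls, which must be controlled uniformly in $N$ and $\beta J$.

In §2 we derive the required estimates for the reversible dynamics. In §3 we define the irreversible dynamics and bound its relaxation. We compare it with other transition probabilities in §4 and discuss the results in §5. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 2. Reversible Glauber Dynamics

### 2.1 Ising model and domain walls

Let $\mathcal H(\sigma)=-J\sum_{j=1}^N\sigma_j\sigma_{j+1}$ with $\sigma_j=\pm1$, $J>0$ and $N\ge5$. For $\beta>0$ put

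$$
\theta=e^{-2\beta J},\qquad \gamma=\tanh2\beta J=\frac{1-\theta^2}{1+\theta^2},\qquad \omega=\frac{2\theta}{1+\theta^2}.
$$

Then $1-\gamma\ge\theta^2$, $\omega\ge\theta$ and $\xi^{-1}=\log[(1+\theta)/(1-\theta)]$. The magnetization density is $m=N^{-1}\sum_j\sigma_j$.

Bond $b$ joins the sites $b$ and $b+1$, and we write $i\sim b$ for these two sites. The bond carries a domain wall if $n_b=(1-\sigma_b\sigma_{b+1})/2$ equals 1.

For $s=\pm$, let $\Omega_s$ be the set of spin sequences with $\sigma_{j+N}=s\sigma_j$. The periodic chain $\Omega_+$ is our object, and $\Omega_-$ is used only in this section. Sums over sites or bonds run over one period, and adjacency is understood modulo $N$. On both spaces we use the weight

$$
\pi(\sigma)=\frac{\theta^{|n|}}{Z},\qquad |n|=\sum_bn_b,\qquad Z=(1+\theta)^N+(1-\theta)^N .
$$

On $\Omega_+$ this is the Gibbs distribution. On $\Omega_-$ its total mass is $\tanh(N/2\xi)\ge\tanh N\theta$. On either space we write $\pi[v]=\sum_\sigma\pi(\sigma)v(\sigma)$ and $\langle u,v\rangle=\pi[uv]$. The wall density on $\Omega_+$ is

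$$
p=\theta\,\frac{(1+\theta)^{N-1}-(1-\theta)^{N-1}}{Z}\le\min(\theta,\,2N\theta^2). \tag{2.1}
$$

### 2.2 Generator and a commutation relation

Let $F_j$ flip the spin at site $j$ and its periodic images. For a function $u$, put $F_ju=u\circ F_j$, $\nabla_j=F_j-1$ and $D_j=-\frac12\sigma_j\nabla_j$. The function $D_ju$ does not depend on $\sigma_j$. Glauber's transition rate is

$$
w_j=\tfrac12\big[1-\tfrac\gamma2\sigma_j(\sigma_{j-1}+\sigma_{j+1})\big]=\tfrac{1-\gamma}2+\tfrac\gamma2(n_{j-1}+n_j). \tag{2.2}
$$

In particular, $w_j\ge1/2$ next to a wall. The generator is $-G$, where

$$
G=\sum_jP_j,\qquad P_j=-w_j\nabla_j=\big[\sigma_j-\tfrac\gamma2(\sigma_{j-1}+\sigma_{j+1})\big]D_j .
$$

By DBC, $\langle u,Gv\rangle=\frac12\sum_j\pi[w_j\nabla_ju\,\nabla_jv]$.

We use the free-fermion structure of $G$ found by Felderhof [20], and derive the form we need. For $\sigma\in\Omega_s$, let $\vartheta_b\sigma$ be the element of $\Omega_{-s}$ that agrees with $\sigma$ on the sites $b+1,\dots,b+N$. The map $\vartheta_b$ is an involution, and it changes the wall variable of bond $b$ only. It commutes with all $F_k$, and $\vartheta_{b-1}=F_b\vartheta_b$. For $u$ on $\Omega_s$, define a function on $\Omega_{-s}$ by

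$$
Q_ju=(D_ju)\circ\vartheta_j=(D_ju)\circ\vartheta_{j-1}. \tag{2.3}
$$

Consider a pair $\{\sigma,F_j\sigma\}$, and omit the common weight of the bonds other than $j-1$ and $j$. If $n_{j-1}+n_j$ is odd, the sum of $\pi w_j$ over the pair is $\theta$, and the image of the pair under $\vartheta_j$ has weight $1+\theta^2$. If it is even, these numbers are $2\theta^2/(1+\theta^2)$ and $2\theta$. The ratio is $\omega/2$ in both cases, so

$$
\langle u,Gv\rangle=\omega\sum_j\langle Q_ju,Q_jv\rangle. \tag{2.4}
$$

Next fix $j$, and let $P'_k$ be $P_k$ with the sign of the coupling on bond $j$ reversed. Then $(P'_kv)\circ\vartheta_j=P_k(v\circ\vartheta_j)$. From $D_j(\sigma_jv)=v-\sigma_jD_jv=F_jv+\sigma_jD_jv$ we obtain

$$
D_jP_{j+1}=P'_{j+1}D_j-\tfrac\gamma2D_{j+1},\qquad D_jP_{j-1}=P'_{j-1}D_j-\tfrac\gamma2F_jD_{j-1}.
$$

Also $D_jP_j=D_j$ and $P'_jD_j=0$, while $D_jP_k=P'_kD_j$ for the remaining $k$. Summing over $k$ and composing with $\vartheta_j$ gives

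$$
Q_jG=GQ_j+Q_j-\tfrac\gamma2(Q_{j-1}+Q_{j+1}). \tag{2.5}
$$

The sequence $q_j=Q_ju$ satisfies $q_{j+N}(\sigma)=s\,q_j(-\sigma)$. On the space of such sequences, with squared norm $\sum_j\|q_j\|^2$, the shift $j\to j+1$ is unitary and commutes with $G$. Taking $v=Gu$ in Eq. (2.4), we therefore find

$$
\|Gu\|^2=(1-\gamma)\langle u,Gu\rangle+\omega\sum_j\langle Q_ju,GQ_ju\rangle+\frac{\gamma\omega}2\sum_j\|Q_{j+1}u-Q_ju\|^2. \tag{2.6}
$$

Hence the nonzero eigenvalues of $G$ are at least $1-\gamma$. Since $Gm=(1-\gamma)m$ on $\Omega_+$, we recover the known value $\tau_{\rm rel}=1/(1-\gamma)$ of the reversible dynamics.

### 2.3 Second differences and adjacent walls

Let $u$ be a function on $\Omega_+$, and put

$$
\partial_b=\nabla_{b+1}-\nabla_b,\qquad \Delta_b=\nabla_{b+1}+\nabla_b .
$$

For an isolated wall on bond $b$, these are the first and second differences with respect to its position.

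Suppose that $n_a(\sigma)=1$. Then $\pi(\sigma)=\theta\pi(\vartheta_a\sigma)$. For $i\sim a$ and $k\ne i$, Eq. (2.3) gives

$$
\begin{aligned}
|\nabla_iu|(\sigma)&=2|Q_iu|(\vartheta_a\sigma),\\
|\nabla_i\nabla_ku|(\sigma)&=2|\nabla_kQ_iu|(\vartheta_a\sigma),\\
|\Delta_au|(\sigma)&=2|Q_{a+1}u-Q_au|(\vartheta_a\sigma).
\end{aligned} \tag{2.7}
$$

If $b\ne a$ and $k\sim b$, then $n_b$ is unchanged by $\vartheta_a$, and $n_b\le2w_k$. Thus

$$
\pi[n_an_b(\nabla_i\nabla_ku)^2]\le8\theta\,\pi[w_k(\nabla_kQ_iu)^2].
$$

By Eq. (2.4), the quantity $\omega\sum_a\|Q_{a+1}u-Q_au\|^2$ is at most $4\langle u,Gu\rangle$. The first and last terms of Eq. (2.6) then show that it is also at most $4\|Gu\|^2$. Summing these bounds and using Eq. (2.6), we have

$$
\sum_a\pi[n_a(\Delta_au)^2]+\sum_{a\ne b}\ \sum_{\substack{i\sim a,\ k\sim b\\ i\ne k}}\pi[n_an_b(\nabla_i\nabla_ku)^2]\le C\|Gu\|^2. \tag{2.8}
$$

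We also need to bound first differences when two walls touch. Fix a real number $\ell$ with

$$
1\le\ell\le\min(\theta^{-1},N-1). \tag{2.9}
$$

We claim that every function $v$ on $\Omega_\pm$ satisfies

$$
\pi[n_bv^2]\le8\ell^{-1}\|v\|^2+8\ell\,\langle v,Gv\rangle. \tag{2.10}
$$

To see this, label the bonds so that $b=0$, and put $d=\lfloor\ell\rfloor$. For $\sigma$ with $n_0=1$, let $r_*$ be the first bond among $1,\dots,N-1$ carrying a wall, with $r_*=\infty$ if there is none. Put $\sigma^{(r)}=F_r\cdots F_1\sigma$ for $r\le r_*$, and $\sigma^{(r)}=\sigma^{(r_*)}$ afterwards. Along this path the wall moves to the right until it annihilates with the next one. By the Cauchy–Schwarz inequality,

$$
v(\sigma)^2\le\frac2d\sum_{r=1}^dv(\sigma^{(r)})^2+2d\sum_{r=1}^{\min(d,r_*)}(\nabla_rv)^2(\sigma^{(r-1)}).
$$

Multiply by $\pi(\sigma)$ and sum over $\sigma$. There are three contributions.

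- For $r<r_*$, the state $\sigma^{(r)}$ has the weight of $\sigma$ and determines both $r$ and $\sigma$. These terms give at most $2d^{-1}\|v\|^2$.
- For $r\ge r_*$, we have $\pi(\sigma)=\theta^2\pi(\sigma^{(r_*)})$, and the pair $(\sigma^{(r_*)},r_*)$ determines $\sigma$. Since $r_*\le d$, these terms give at most $2d\theta^2\|v\|^2\le2d^{-1}\|v\|^2$.
- In the last sum, $\sigma\mapsto\sigma^{(r-1)}$ is injective and preserves the weight, and $w_r(\sigma^{(r-1)})\ge1/2$. This sum gives at most $8d\langle v,Gv\rangle$.

Since $\ell/2\le d\le\ell$, Eq. (2.10) follows.

For $b\ne a$ and $i\sim a$, Eq. (2.7) gives $\pi[n_an_b(\nabla_iu)^2]\le4\theta\,\pi[n_b(Q_iu)^2]$. Apply Eq. (2.10) to $v=Q_iu$, and then use Eqs. (2.4) and (2.6). The result is

$$
\sum_a\sum_{b=a\pm1}\sum_{i\sim a}\pi[n_an_b(\nabla_iu)^2]\le CR(u),\qquad R(u):=\ell\|Gu\|^2+\ell^{-1}\langle u,Gu\rangle. \tag{2.11}
$$

Note that $R(u)\ge\|Gu\|^2$. The spectral gap alone bounds the left side by $C\theta^{-2}\|Gu\|^2$. With $\ell=\theta^{-1}$, Eq. (2.11) improves this by a factor $\theta$, which is the gain needed for $z=1$.

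### 2.4 Size of the slow modes

The following bound is used only in §3.4. Assume $N\theta\ge1$. Let $B(E)$ be the largest value of $\|\psi\|_\infty/\|\psi\|$ over combinations $\psi$ of eigenfunctions of $G$ with eigenvalues below $E$, on either $\Omega_+$ or $\Omega_-$. Put $B(E)=0$ for $E\le0$.

Suppose that $G\psi=E'\psi$. By Eq. (2.5), the sequence $q=(Q_j\psi)_j$ satisfies $(G+\mathsf h)q=E'q$, where $(\mathsf hq)_j=q_j-\frac\gamma2(q_{j-1}+q_{j+1})$. The operator $\mathsf h$ is symmetric, commutes with $G$, and is at least $1-\gamma\ge\theta^2$. Hence $Q_j\psi$ contains only eigenvalues at most $E'-\theta^2$.

Any two configurations are connected by flipping each spin at most once, and the total mass is at least $\tanh1$. Therefore

$$
\|\psi\|_\infty\le2\|\psi\|+2\sum_j\|Q_j\psi\|_\infty .
$$

If $\psi$ contains only eigenvalues below $E$, then $\sum_j\|Q_j\psi\|\le\sqrt{NE/\theta}\,\|\psi\|$ by Eq. (2.4). This gives $B(E)\le2+2\sqrt{NE/\theta}\,B(E-\theta^2)$. By iteration, for $\Lambda\ge1$,

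$$
B(\Lambda^2\theta^2)\le\big(4\Lambda\sqrt{N\theta}\big)^{\lceil\Lambda^2\rceil}. \tag{2.12}
$$

## 3. Irreversible Glauber Dynamics

### 3.1 Transition rates and skew detailed balance condition

Give each wall a direction $\varepsilon_b=\pm1$, and put $\varepsilon_b=0$ on bonds without a wall. The enlarged state is $X=(\sigma,\varepsilon)$ with $\sigma\in\Omega_+$. The target distribution is $\mu(X)=2^{-|n|}\pi(\sigma)$, whose spin marginal is the Gibbs distribution.

Fix $0<\delta\le1/2$ and $\Lambda\ge1$. Each wall reverses its direction at rate

$$
\kappa=\Lambda\theta .
$$

A flip of $\sigma_j$ changes the pair $(\varepsilon_{j-1},\varepsilon_j)$ as follows, where $x,y=\pm1$.

| Move | Change of $(\varepsilon_{j-1},\varepsilon_j)$ | Rate |
|---|---|---|
| hop to the right | $(x,0)\to(0,x)$ | $\frac12(1+\delta x)$ |
| hop to the left | $(0,y)\to(y,0)$ | $\frac12(1-\delta y)$ |
| annihilation | $(x,y)\to(0,0)$ | $\frac12[1+\gamma+\delta(x-y)]$ |
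| creation | $(0,0)\to(x,y)$ | $\frac{\theta^2}8[1+\gamma-\delta(x-y)]$ |

All rates are nonnegative and involve only two adjacent bonds. With $\eta_j=\varepsilon_{j-1}-\varepsilon_j$, the total flip rate of $\sigma_j$ is $w_j+\delta\eta_j/2\le3/2$. Since $\sum_j\eta_j=0$, the total rate of spin flips equals that of Glauber's dynamics in every state.

Let $W(X,Y)$ denote the rates, and put $\bar X=(\sigma,-\varepsilon)$. A hop preserves $\mu$, and a creation multiplies it by $\theta^2/4$. The table therefore gives SDBC,

$$
\mu(X)W(X,Y)=\mu(Y)W(\bar Y,\bar X). \tag{3.1}
$$

The escape rates from $X$ and $\bar X$ are equal, so $\mu$ is stationary. No compensating flip rate for $\varepsilon$ is needed.

Write the generator as $L=S+\delta A$, where $S$ is its value at $\delta=0$. If site $j$ touches a wall, let $X^j$ be the state after the flip of $\sigma_j$. Otherwise, let $X^{j,xy}$ be the state after the creation of $(x,y)$. The diagonal terms of $A$ cancel, so $A=\frac12\sum_jA_j$ with

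$$
A_jf(X)=\begin{cases}\eta_jf(X^j), & n_{j-1}+n_j\ge1,\\[2pt] -\frac{\theta^2}4\sum_{x,y}(x-y)f(X^{j,xy}), & n_{j-1}+n_j=0.\end{cases} \tag{3.2}
$$

In $L^2(\mu)$, $S$ is symmetric and $A$ is antisymmetric. The adjoint $L^*=S-\delta A$ is obtained from $L$ by the substitution $X\to\bar X$.

### 3.2 Expansion in the additional spins

Every function has an orthogonal expansion

$$
f=\sum_U\hat f_U(\sigma)\prod_{b\in U}\varepsilon_b ,
$$

where $U$ runs over the sets of walls of $\sigma$. Let $f_k$ be the part with $|U|=k$, and write $g=f_0$ for the average of $f$ over the directions. Counting each creation together with the reverse annihilation, we obtain the Dirichlet form

$$
\mathcal E(f):=-\langle f,Sf\rangle=2\kappa\sum_kk\|f_k\|^2+\sum_j\mu\big[c_j\,(f(X^j)-f(X))^2\big]. \tag{3.3}
$$

Here $c_j$ equals $0$, $\frac14$ or $\frac{1+\gamma}2$ when site $j$ touches zero, one or two walls.

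On functions of $\sigma$ we have $S=-G$. Since $S$ is symmetric, it commutes with $f\mapsto g$. After an annihilation, $f(X^j)$ does not depend on $\varepsilon_{j-1}$ and $\varepsilon_j$. These facts and Eq. (3.3) give

$$
\mathcal E(f)\ge2\kappa\|f-g\|^2,\qquad \mathcal E(f)\ge\langle g,Gg\rangle,\qquad \mathcal E(f)\ge\frac12\sum_j\pi\big[n_{j-1}n_j\hat f_{\{j-1,j\}}^2\big]. \tag{3.4}
$$

The last bound contains no factor $\kappa$, because collisions erase directions at a rate of order one.

Now let $u$ depend on $\sigma$ only. Then $A_ju=\eta_jF_ju$, and hence

$$
Au=\frac12\sum_b\varepsilon_b\,\partial_bu. \tag{3.5}
$$

We estimate the three terms of

$$
\langle Lf,Au\rangle=\delta\langle Ag,Au\rangle+\delta\langle A(f-g),Au\rangle+\langle Sf,Au\rangle .
$$

**(a) The first term.** We have $\langle Ag,Au\rangle=\frac14\sum_b\pi[n_b\,\partial_bg\,\partial_bu]$. Insert the identities

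$$
\partial_bg\,\partial_bu=2\nabla_bg\nabla_bu+2\nabla_{b+1}g\nabla_{b+1}u-\Delta_bg\,\Delta_bu,\qquad \tfrac12(n_{j-1}+n_j)=2c_j-\gamma n_{j-1}n_j .
$$

Since $\langle g,Gu\rangle=\sum_j\pi[c_j\nabla_jg\nabla_ju]$, this yields

$$
\langle Ag,Au\rangle=2\langle g,Gu\rangle-\gamma\sum_j\pi[n_{j-1}n_j\nabla_jg\nabla_ju]-\frac14\sum_b\pi[n_b\Delta_bg\,\Delta_bu].
$$

The two subtracted forms are nonnegative on the diagonal. In particular,

$$
\|Au\|^2\le2\langle u,Gu\rangle. \tag{3.6}
$$

For the same reason, each subtracted form at $(g,g)$ is at most $2\langle g,Gg\rangle\le2\mathcal E(f)$. At $(u,u)$, each is at most $CR(u)$ by Eqs. (2.8) and (2.11). The Cauchy–Schwarz inequality gives

$$
|\langle Ag,Au\rangle-2\langle g,Gu\rangle|\le C\sqrt{\mathcal E(f)R(u)}. \tag{3.7}
$$

**(b) The second term.** By antisymmetry, $\langle A(f-g),Au\rangle=-\langle f-g,A^2u\rangle$. We therefore need $4A^2u=\sum_{i,j}A_iA_ju$ only up to functions of $\sigma$. Denote such equality by $\equiv$. Equation (3.2) gives

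$$
\begin{aligned}
A_iA_ju&=\eta_i\eta_jF_iF_ju\quad(i\ne j,\,j\pm1), & A_j^2u&\equiv0,\\
A_jA_{j+1}u&\equiv-\eta_j\varepsilon_{j+1}F_jF_{j+1}u, & A_{j+1}A_ju&\equiv\eta_{j+1}\varepsilon_{j-1}F_jF_{j+1}u .
\end{aligned}
$$

For the third formula, note that a hop or an annihilation at site $j$ leaves $\varepsilon'_j=\varepsilon_{j-1}(1-n_j)$ on bond $j$, and that $\eta_j\varepsilon'_j=n_{j-1}(1-n_j)$ depends only on $\sigma$. A creation contributes $\theta^2F_jF_{j+1}u$, which also depends only on $\sigma$. The fourth formula is the mirror image of the third.

Collecting terms over unordered pairs of distinct bonds, we find $4A^2u\equiv\sum_{\{a,b\}}\varepsilon_a\varepsilon_bV_{ab}$. For nonadjacent bonds, $V_{ab}=2\partial_a\partial_bu$. For adjacent bonds,

$$
\begin{aligned}
V_{j-1,j}&=(F_{j-1}F_j+F_jF_{j+1}-2F_{j-1}F_{j+1})u\\
&=(2\nabla_j-\nabla_{j-1}-\nabla_{j+1})u+(\nabla_{j-1}\nabla_j+\nabla_j\nabla_{j+1}-2\nabla_{j-1}\nabla_{j+1})u .
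\end{aligned}
$$

The sum of $\pi[n_an_bV_{ab}^2]$ over nonadjacent pairs is at most $C\|Gu\|^2$ by Eq. (2.8). Over adjacent pairs it is at most $CR(u)$ by Eqs. (2.8) and (2.11).

Now $\langle f-g,A^2u\rangle=\frac14\sum_{\{a,b\}}\pi[n_an_b\hat f_{\{a,b\}}V_{ab}]$. We use the first bound of Eq. (3.4) for nonadjacent pairs and the third for adjacent pairs. This gives

$$
|\langle A(f-g),Au\rangle|\le C\sqrt{\mathcal E(f)\big[\kappa^{-1}\|Gu\|^2+R(u)\big]}. \tag{3.8}
$$

**(c) The third term.** We have $|\langle Sf,Au\rangle|\le\sqrt{\mathcal E(f)\mathcal E(Au)}$. By Eq. (3.6), the reversal part of $\mathcal E(Au)$ is $2\kappa\|Au\|^2\le4\kappa\langle u,Gu\rangle$. For a flip at a site $j$ touching a wall, write

$$
2[Au(X^j)-Au(X)]=\sum_{b\ne j-1,\,j}\varepsilon_b\nabla_j\partial_bu+Y_j ,
$$

where $Y_j$ comes from the bonds $j-1$ and $j$. The terms of the sum are orthogonal for fixed $\sigma$. By Eq. (2.8), they contribute at most $C\|Gu\|^2$ to Eq. (3.3).

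For a hop to the right,

$$
Y_j=\varepsilon_{j-1}\big[\partial_ju(F_j\sigma)-\partial_{j-1}u(\sigma)\big]=\varepsilon_{j-1}\big[\Delta_ju(F_j\sigma)+\Delta_{j-1}u(\sigma)\big].
$$

Here $n_{j-1}(\sigma)=n_j(F_j\sigma)=1$ and $\pi(F_j\sigma)=\pi(\sigma)$, so Eq. (2.8) again gives at most $C\|Gu\|^2$. Hops to the left are the reverse moves and contribute the same amount. For an annihilation, $Y_j=-\varepsilon_{j-1}\partial_{j-1}u-\varepsilon_j\partial_ju$, which contributes at most $CR(u)$ by Eq. (2.11). Thus

$$
|\langle Sf,Au\rangle|\le C\sqrt{\mathcal E(f)\big[\kappa\langle u,Gu\rangle+R(u)\big]}. \tag{3.9}
$$

### 3.3 Relaxation time and integrated autocorrelation time

Let $f=f(t)$ solve $\dot f=Lf$. Fix $E>0$, and let $\chi$ be the spectral projection of $G$ on $[E,\infty)$. Put

$$
u=G^{-1}\chi g,\qquad \Phi=\langle f,Au\rangle,\qquad K=\frac1\kappa+\frac\kappa E+\ell+\frac1{\ell E}.
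$$

Then $\|Gu\|^2=\langle g,Gu\rangle=\|\chi g\|^2$ and $\langle u,Gu\rangle\le E^{-1}\|\chi g\|^2$. Equations (3.7)–(3.9) give

$$
\langle\dot f,Au\rangle\ge2\delta\|\chi g\|^2-C\sqrt{K\mathcal E(f)}\,\|\chi g\|.
$$

The other part of $\dot\Phi$ is $\langle f,A\dot u\rangle=\langle f_1,A\dot u\rangle$. We have $\dot u=-\chi g+\delta v$ with $v=G^{-1}\chi(Af)_0$. By Eq. (3.6),

$$
\|Av\|^2\le2\langle v,Gv\rangle=2\langle v,Af\rangle=-2\langle Av,f_1\rangle,
$$

so $\|Av\|\le2\|f_1\|$. Also $\|A\chi g\|^2\le2\langle g,Gg\rangle$. With Eq. (3.4), we obtain

$$
|\langle f,A\dot u\rangle|\le(\kappa^{-1/2}+\kappa^{-1})\mathcal E(f)\le2K\mathcal E(f).
$$

By Young's inequality, there is an absolute constant $C_0\ge1$ such that

$$
\dot\Phi\ge\delta\|\chi g\|^2-C_0\delta^{-1}K\mathcal E(f). \tag{3.10}
$$

Since $K\ge2/\sqrt E$, we also have $|\Phi|\le\sqrt{2/E}\,\|f_1\|\|g\|\le K\|f\|^2/2$. The modified squared norm

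$$
H=\|f\|^2-\frac{\delta}{C_0K}\Phi
$$

therefore lies between $\frac12\|f\|^2$ and $\frac32\|f\|^2$. Put $\rho=\delta^2/(C_0K)$, which is at most $\kappa$. From $\frac d{dt}\|f\|^2=-2\mathcal E(f)$ and Eqs. (3.4) and (3.10),

$$
\dot H\le-\mathcal E(f)-\rho\|\chi g\|^2\le-\rho\|f\|^2+\rho\|(1-\chi)g\|^2 .
$$

Integration yields, for every $E>0$ and every $\ell$ allowed by Eq. (2.9),

$$
\|f(t)\|^2\le3e^{-2\rho t/3}\|f(0)\|^2+3\sup_{0\le t'\le t}\|(1-\chi)g(t')\|^2. \tag{3.11}
$$

Choose $E=\theta^2$ and $\ell=\min(\theta^{-1},N-1)$. Then $K\le C\Lambda T$, where $T=\theta^{-1}+\theta^{-2}/N$ as in Eq. (1.2). If $f$ has mean zero, then $(1-\chi)g=0$ by §2.2. We have proved the following.

**Theorem 1.** *For all $N\ge5$, $\beta J>0$, $0<\delta\le1/2$ and $\Lambda\ge1$, every observable $f(\sigma,\varepsilon)$ of mean zero satisfies*

$$
\|e^{tL}f\|\le\sqrt3\,\exp\Big(-\frac{c\,\delta^2t}{\Lambda T}\Big)\|f\|\qquad(t\ge0). \tag{3.12}
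$$

*In particular, $\tau_{\rm rel}$ and all $|\tau_{{\rm int},f}|$ are at most $C\Lambda\delta^{-2}T$.*

For example, $\delta=1/2$ and $\Lambda=1$ give $\tau_{\rm rel}\le C\xi$ whenever $N\ge\xi\ge1$.

### 3.4 Time evolution of magnetization density

Let $\langle m(t)\rangle$ be the expectation of $m$ when all spins are initially $+1$. Theorem 1 alone does not control it uniformly in $N$, because the initial density has a norm exponentially large in $N$. We first use Eq. (3.11) to damp the fast modes. Assume

$$
\Lambda\ge168\,C_0\delta^{-2},\qquad \Lambda\theta\le1,\qquad N\theta\ge1, \tag{3.13}
$$

and let $t\ge\theta^{-1}$.

Suppose first that $N\le14t$. Let $f$ be the density of the law of the process with respect to $\mu$, composed with $X\to\bar X$. Then $\dot f=Lf$ and $\|f(0)\|^2=Z\le2e^{14\theta t}$.

Take $E=\kappa^2$ and $\ell=1/\kappa$, which satisfies Eq. (2.9). Then $K=4/\kappa$ and $\rho\ge42\theta$. Since $g$ is a probability density, $\langle g,\psi\rangle\le\|\psi\|_\infty$ for every $\psi$, and so $\|(1-\chi)g\|\le B(\kappa^2)$. Equations (2.12) and (3.11) give

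$$
\|f(t/2)\|^2\le6+3\big(4\Lambda\sqrt{14\theta t}\big)^{2\lceil\Lambda^2\rceil}.
$$

On the remaining interval we apply Theorem 1 to $f-1$, with $T\le2/\theta$:

$$
|\langle m(t)\rangle|\le\|f(t)-1\|\le\sqrt3\,e^{-c\delta^2\theta t/\Lambda}\|f(t/2)\|. \tag{3.14}
$$

The power of $\theta t$ is absorbed by halving the exponential rate.

For $N>14t$ we use the finite speed of propagation, as in Ref. [21]. Put $r=\lceil5t\rceil$ and $N'=2r+2$, so that $\theta^{-1}\le N'\le14t$. Generate the spin flips by Poisson clocks of rate 2 with independent uniform marks, and the reversals by clocks of rate $\kappa$. For the rings of sizes $N$ and $N'$, use the same clocks and marks on the sites $|j|\le r$ and on the bonds touching them.

A reversal does not spread a disagreement. Hence $\sigma_0(t)$ can differ between the two rings only if the clocks at the sites $r,r-1,\dots,1$ ring in this order before time $t$, or the same happens on the left. Each event has probability

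$$
\Pr[{\rm Poisson}(2t)\ge r]\le e^{2t(e-1)-r}\le e^{-t}.
$$

By translation invariance, the two values of $\langle m(t)\rangle$ differ by at most $4e^{-t}$. Equation (3.14) applies to the smaller ring. For $t<\theta^{-1}$ we use $|m|\le1$. This proves the following.

**Theorem 2.** *Under Eq. (3.13), there are constants $C',c'>0$, depending only on $\delta$ and $\Lambda$, such that the magnetization density started from the ordered state satisfies*

$$
|\langle m(t)\rangle|\le C'e^{-c'\theta t}\qquad(t\ge0).
$$

This time scale is sharp. Pairs of walls are created at rate at most $\theta^2$ per site, so the mean flip rate of a spin at time $t$ is at most $\theta^2(1+2t)$. Hence $\langle m(t)\rangle\ge1-2\theta^2(t+t^2)$, and $\int_0^\infty|\langle m(t)\rangle|\,dt\asymp\xi$.

## 4. Comparison with Other Transition Probabilities

### 4.1 Lower bound for single-spin-flip dynamics

Consider any finite continuous-time Markov chain whose state consists of $\sigma$ and arbitrary additional variables. Assume the following:

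- It has a stationary distribution with spin marginal $\pi$.
- Each transition changes at most one spin.
- In every state, each spin flips at total rate at most $w_{\max}$.

Locality and SDBC are not assumed.

In the stationary process, flips next to a wall occur at mean total rate at most $2Npw_{\max}$. All other flips create two walls. The mean number of walls is constant, so creations and annihilations have the same mean rate. The mean rate of all flips is therefore at most $4Npw_{\max}$.

Some site $j$ thus flips at mean rate at most $4pw_{\max}$, and

$$
C_{\rm eq}(t;\sigma_j)=1-2\Pr[\sigma_j(t)\ne\sigma_j(0)]\ge1-8pw_{\max}t .
$$

It follows that $\tau_{\rm rel}\ge(1-e^{-1})/(8pw_{\max})$. Equation (2.1) gives $1/p\ge T/3$, which proves the following.

**Theorem 3.** *Every such chain has $\tau_{\rm rel}\ge T/(40w_{\max})$.*

The dynamics of §3 has $w_{\max}\le3/2$. For fixed $\delta$ and $\Lambda$, Theorems 1 and 3 establish Eq. (1.2).

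### 4.2 Dynamics with one additional spin

The chains of Ref. [10] have a single $\varepsilon=\pm1$ and the stationary distribution $\pi/2$. The spin $\sigma_j$ flips at rate $w_j(1-\delta\varepsilon\sigma_j)$, with $|\delta|\le1$. The flip rate $\lambda\ge0$ of $\varepsilon$ obeys

$$
\lambda(\sigma,\varepsilon)-\lambda(\sigma,-\varepsilon)=\delta(1-\gamma)N\varepsilon m. \tag{4.1}
$$

This includes the SH$_1$, SH$_2$ and TCV types. Let $\tilde L$ be the generator, and let $N\to\infty$ with $\beta J$ and $\delta$ fixed.

With $k=2\pi/N$, put

$$
f=N^{-1/2}\sum_j\cos(kj)\,\sigma_j,\qquad h=2N^{-1/2}\sum_j\cos(kj)\,w_j .
$$

Then $\|f\|^2\to1/(2\theta)$, and $\tilde Lf=-\nu f+\delta\varepsilon h$ with $\nu=1-\gamma\cos k$.

Write $e^{t\tilde L}f-e^{-\nu t}f=r=r_0+\varepsilon r_1$, where $r_0$ and $r_1$ depend on $\sigma$ and $t$. This remainder vanishes at $t=0$. It satisfies $\dot r=\tilde Lr+\delta e^{-\nu t}\varepsilon h$ and $\|r\|\le2\|f\|$.

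Equation (4.1) gives $\lambda(\sigma,+)+\lambda(\sigma,-)\ge|\delta|(1-\gamma)N|m|$. We keep only the flips of $\varepsilon$ in the Dirichlet form, and split according to the size of $N|m|$:

$$
\begin{aligned}
\frac12\frac d{dt}\|r\|^2&\le|\delta|\,\pi\big[|r_1h|-(1-\gamma)N|m|r_1^2\big]\\
&\le\frac{\|h\|^2}{4(1-\gamma)N^{1/4}}+2\|f\|\,\pi[h^4]^{1/4}\,\pi\big(N|m|\le N^{1/4}\big)^{1/4}.
\end{aligned}
$$

By Eq. (2.2), $\sqrt N\,h$ is a linear combination of the $n_b$ with bounded coefficients of sum zero. The $n_b$ are independent Bernoulli variables conditioned on an even sum, an event of probability at least $1/2$. Hence $\pi[h^4]$ is bounded in $N$. The last probability in the display tends to zero by the central limit theorem for $\sqrt N\,m$.

Thus $\|r\|\to0$ for fixed $t$, and $C_{\rm eq}(t;f)\to e^{-(1-\gamma)t}$. Consequently,

$$
\liminf_{N\to\infty}\tau_{\rm rel}\ge\frac1{1-\gamma}
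$$

for every admissible $\lambda$. In these chains, the mode with the smallest nonzero wave number relaxes at Glauber's rate.

## 5. Summary and Discussion

We have constructed a local dynamics with SDBC for the Ising chain and determined its relaxation time up to constant factors, at all temperatures and for all $N\ge5$. The exponent $z=1$, obtained in Ref. [10] by an approximation for the magnetization near equilibrium, holds here for the slowest of all observables. It is the smallest exponent possible for single-spin flips with bounded rates. With a sufficiently large fixed $\Lambda$, it also governs the magnetization far from equilibrium.

The mechanism is that a wall keeps its direction for a time of order $\xi$, during which it travels the typical distance to the next wall. Each wall does so separately, and this is why modes of all wave numbers are accelerated. Equation (3.12) also shows that every nonzero eigenvalue of $-L$, real or complex, has real part at least $c\delta^2/(\Lambda T)$.

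We have not optimized the dependence on $\delta$ and $\Lambda$, and we have not determined the total-variation mixing time from the worst initial state. The proof relies on Eq. (2.5), which is special to the chain in zero field. Whether directions attached to domain walls can change $z$ in higher dimensions is not decided by this argument.
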